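# A Nested Shift Method and the Limits of Spectral Information for Derivative-Free Solution of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many values of a Lipschitz bijection $F:\mathbb R^n\to\mathbb R^n$ are needed, uniformly in $n$, to reduce the residual of $F(x)=0$ by a factor $\varepsilon\le 1/2$. Monotonicity is not assumed. Instead, almost every Jacobian is diagonalizable, with eigenvalues in a compact set $\Sigma\not\ni0$ and eigenvector condition number at most $M$. When $\Sigma\cap\mathbb R$ is a union of nondegenerate intervals, the number is finite for every $M$ if and only if $\Sigma$ misses one of the two real half-axes. For $\Sigma=[1,\kappa]$, $\kappa\ge2$ and large $M$, it is $\kappa^{M^{\Theta(1)}}\log(1/\varepsilon)$, even for randomized methods, whereas affine maps need only $O(\sqrt\kappa\log(M/\varepsilon))$ values. The upper bounds come from a nested shift method, which also solves every absolute value equation associated with second-order cones for which $\sigma_{\min}(A+\lambda I)>1$ for all $\lambda\ge0$. The lower bounds use convex integration.

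**Keywords:** absolute value equation; second-order cone; derivative-free method; non-monotone equation; evaluation complexity; convex integration

## 1. Introduction

We consider the system of nonlinear equations
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and is accessed only through its values. Our motivating example is the absolute value equation associated with second-order cones (SOCAVE), for which
$$F(x)=Ax-|x|-b.\tag{2}$$
Here $|x|=\sqrt{x\circ x}$, and $\circ$ is the Jordan product of a second-order cone or of a product of such cones.

Gao, Liu, Zou and Wang [1] solve (2) from function values by combining a spectral conjugate gradient direction with the hyperplane projection of [2]. Their analysis requires $A-I$ to be positive semidefinite, so that $F$ is monotone. Recent projection and proximal methods [3,4] keep monotonicity, and extragradient methods can tolerate a limited violation of it [5]. Yet (2) has a unique zero as soon as $\sigma_{\min}(A)>1$ [6]. This raises the question of what makes an equation solvable from function values at a cost independent of the dimension.

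For linear systems with well-conditioned eigenvectors, the eigenvalues give the answer. It suffices that they lie in a compact set that does not separate $0$ from infinity, and potential theory gives the rate [7]. Matching lower bounds go back to Nemirovsky [8]. They were recently proved for randomized methods [9], and for eigenvalues in a sector of any angle [10]. The eigenvector condition number enters the upper bounds only through its logarithm.

For nonlinear maps, Azizian et al. [11] obtain such spectral rates near a solution. The global accelerated rates of [12] use monotonicity and a given decomposition of $F$. Counterexamples to the Markus–Yamabe conjecture [13] show that eigenvalues do not control the flow $\dot x=-F(x)$, but they do not restrict other algorithms. To our knowledge, the global complexity of (1) under spectral assumptions has not been studied.

Suppose that $F$ is a bijection and that almost every Jacobian is diagonalizable, with eigenvalues in a compact set $\Sigma\not\ni0$ and eigenvector condition number at most $M$. Our contributions are the following.

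(i) **A ray criterion.** If $\Sigma\cap\mathbb R$ is a union of nondegenerate intervals, a dimension-free method exists for every $M$ exactly when $\Sigma$ misses a real half-axis (Theorem 2). For example, $[-2,-1]\cup[1,2]$ fails this test, although it is easy for linear systems.

(ii) **An exponential gap.** For $\Sigma=[1,\kappa]$, $\kappa\ge2$ and large $M$, the cost per digit lies between $\kappa^{M^\alpha}$ and $O(\kappa^{23M})$, where $\alpha>0$ is absolute (Theorem 3). For $\kappa=2$, each Newton system can be solved to fixed relative accuracy with $O(\log M)$ matrix–vector products, while the equation itself needs $2^{M^\alpha}$ evaluations.

(iii) **Smooth maps.** For deterministic methods, the criterion in (i) remains valid for $C^\infty$ maps. For these methods and maps, the rate $\sqrt\kappa$ is lost for every $M>1$, and no fixed power of $\kappa$ suffices for all $M$ (Theorem 4).

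(iv) **Non-monotone SOCAVEs.** Our method converges globally and linearly for (2) whenever $\sigma_{\min}(A+\lambda I)>1$ for all $\lambda\ge0$. Its cost is exponential in a resolvent integral, and this is unavoidable even for one cone (Theorems 1 and 5).

The lower bounds are the main part of the paper. They start from the fact that the characteristic polynomial is affine along a rank-one segment of matrices. Averaging monic polynomials with roots in an interval cannot create a real root outside it, but it can create any non-real root. A map whose Jacobians oscillate among matrices with benign spectra can therefore imitate a hard linear system.

Section 2 collects the tools. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2. Preliminaries

Norms are Euclidean or spectral, and $\operatorname{cond}V=\|V\|\|V^{-1}\|$. Throughout, $\Sigma\subset\mathbb C\setminus\{0\}$ is compact and $0<\varepsilon<1$. We write $F_\lambda=F+\lambda I$.

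**Definition 1.** For $M\ge1$, the class $\mathcal D(\Sigma,M)$ consists of the real square matrices $V\Lambda V^{-1}$, where $\Lambda$ is diagonal with entries in $\Sigma$ and $\operatorname{cond}V\le M$. The class $\mathcal F(\Sigma,M)$ consists of the Lipschitz bijections $F:\mathbb R^n\to\mathbb R^n$, for all $n$, with $F'(x)\in\mathcal D(\Sigma,M)$ almost everywhere.

**Definition 2.** A *method with $k$ evaluations* chooses $x_1,\dots,x_k$, receives the exact values $F(x_j)$, and returns $\hat x$. Each point is a measurable function of a random seed and the earlier values. The method *succeeds* if $\|F(\hat x)\|\le\varepsilon\|F(0)\|$. We denote by $N(\Sigma,M,\varepsilon)$ the least $k$ such that, in every dimension, some method succeeds with probability at least $1/2$ on each $F\in\mathcal F(\Sigma,M)$. If there is no such $k$, then $N=\infty$.

**Definition 3.** An $L$-Lipschitz map $F$, with $L>0$, satisfies the *ray condition* if there is a positive $1$-Lipschitz function $\sigma$ on $[0,\infty)$ such that, for almost every $x$,
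$$\sigma_{\min}(F'(x)+\lambda I)\ge\sigma(\lambda)\quad\text{for all }\lambda\ge0 .$$
In this case we put
$$\ell=\int_0^{4L}\frac{d\lambda}{\sigma(\lambda)}.\tag{3}$$

**Lemma 1** ([14]). *The second-order cone absolute value satisfies $\|\,|x|-|y|\,\|\le\|x-y\|$.*

The next result is the method of continuity. Invertibility in the absence of negative eigenvalues is studied for more general Sobolev maps in [15].

**Proposition 1.** *Under the ray condition, $F_\lambda$ is a bijection for every $\lambda\ge0$, and*
$$\|F_\lambda(x)-F_\lambda(y)\|\ge\sigma(\lambda)\|x-y\|.\tag{4}$$

**Proof.** Call $\lambda\ge0$ regular if $F_\lambda$ is a bijection with a Lipschitz inverse. Every $\lambda>L$ is regular by the contraction principle.

Let $\lambda$ be regular. Since $F_\lambda$ maps null sets to null sets, the chain rule gives $\|(F_\lambda^{-1})'\|\le1/\sigma(\lambda)$ almost everywhere. This proves (4) for that $\lambda$. The identity
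$$F_{\lambda'}=\big(I+(\lambda'-\lambda)F_\lambda^{-1}\big)\circ F_\lambda$$
then shows that every $\lambda'\ge0$ with $|\lambda'-\lambda|<\sigma(\lambda)$ is regular. As $\sigma$ has a positive minimum on $[0,2L]$, all $\lambda\ge0$ are regular. □

**Proposition 2.** *The ray condition holds in each of the following cases.*

*(a) $F$ is given by (2) and $\sigma_{\min}(A+\lambda I)>1$ for all $\lambda\ge0$. One may take $L=\|A\|+1$ and $\sigma(\lambda)=\sigma_{\min}(A+\lambda I)-1$.*

*(b) $F$ is Lipschitz, $F'\in\mathcal D(\Sigma,M)$ almost everywhere, and $\Sigma\cap(-\infty,0]=\emptyset$. One may take $L=M\max_\Sigma|z|$ and $\sigma(\lambda)=\operatorname{dist}(-\lambda,\Sigma)/M$.*

*(c) Case (b) holds with $\Sigma=[1,\kappa]$ and $\kappa\ge2$. Then $\sigma$ can be chosen so that $\ell\le5.1\,M\log\kappa$.*

**Proof.** Part (a) follows from Lemma 1, and (b) from diagonalization. For (c), let $J\in\mathcal D([1,\kappa],M)$ and $\lambda>0$. Then
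$$\|(J+\lambda I)^{-1}\|=\lambda^{-1}\|I-J(J+\lambda I)^{-1}\|\le\frac1\lambda+\frac{M\kappa}{\lambda^2}.$$
We may therefore take $L=M\kappa$ and $\sigma(\lambda)=\max\{(1+\lambda)/M,\ \lambda^2/(\lambda+M\kappa)\}$, which is $1$-Lipschitz. Splitting (3) at $\lambda=\kappa$ gives
$$\ell\le M\log(1+\kappa)+\log(4M)+M\le5.1\,M\log\kappa.\qquad\square$$

In particular, bijectivity is automatic in case (b).

For a set $\mathcal S$ of square matrices, the *lamination hull* $\mathcal S^{lc}$ is the smallest set that contains $\mathcal S$ and contains the segment between any two of its members whose difference has rank one. It is formed separately for each order. We use the following immediate properties.

- Every member of $\mathcal S^{lc}$ lies in the hull of a finite subset of $\mathcal S$.
- Taking hulls commutes with similarities and with the maps $X\mapsto aI+tX$.
- $\mathcal S_1^{lc}\oplus\mathcal S_2^{lc}\subset(\mathcal S_1\oplus\mathcal S_2)^{lc}$, as one sees by splitting one summand at a time.
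- If the members of $\mathcal S$ differ only in their last column, then $\mathcal S^{lc}$ is the convex hull of $\mathcal S$.

**Lemma 2** (Gromov [16]; Müller and Šverák [17], Section 3). *Let $\mathcal U\subset\mathbb R^{n\times n}$ be open and bounded, and let $B\in\mathcal U^{lc}$. There is a Lipschitz map $h:[0,1]^n\to\mathbb R^n$ that vanishes on the boundary and satisfies $B+h'\in\mathcal U$ almost everywhere.*

Extend $h$ periodically and set $h_\nu(x)=\nu h(x/\nu)$. Then $B+h_\nu'\in\mathcal U$ almost everywhere in $\mathbb R^n$, and $h_\nu\to0$ uniformly as $\nu\to0$.

**Lemma 3** (Pólya [18]). *If a real form $Q(u,v)$ is positive for $u,v\ge0$, $(u,v)\ne0$, then all coefficients of $(u+v)^jQ(u,v)$ are positive for large $j$.*

## 3. The Algorithm

Assume the ray condition. Define shifts by
$$\lambda_0=0,\qquad\lambda_{j+1}=\lambda_j+\Delta_j,\qquad\Delta_j=\sigma(\lambda_j)/6,\tag{5}$$
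and stop at the first index $m$ with $\lambda_m\ge4L$. The equation $F_{\lambda_m}(x)=c$ can be treated by an explicit contraction. Each smaller shift is reduced to the next larger one.

---

**Algorithm 1** Nested Shift Method.

**Step 0.** Choose $x^0\in\mathbb R^n$, compute the shifts (5), and set $i=0$.

**Step 1.** Set $x^{i+1}=S_0(x^i,0)$, where the procedures $S_j$ are defined as follows.

- $S_m(x,c)$ returns $(c-F(x))/\lambda_m$.
- For $j<m$, $S_j(x,c)$ performs the update $x\leftarrow S_{j+1}(x,\,c+\Delta_jx)$ twice and returns $x$.

**Step 2.** Set $i:=i+1$. Stop if $4^{-i}\le\varepsilon$; otherwise return to Step 1.

---

**Remark 1.** Nested contractions along a parameter path were used for monotone equations by Gaponenko [19]. They resemble analytic continuation along a chain of discs, whose exponential loss of accuracy is quantified in [20]. Here every inner problem starts at the current point, so two calls per level suffice for any final accuracy.

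## 4. Convergence Analysis

**Lemma 4.** *For all $j$, $x$ and $c$,*
$$\|F_{\lambda_j}(S_j(x,c))-c\|\le\tfrac14\|F_{\lambda_j}(x)-c\|.$$

**Proof.** Let $\rho=\|F_{\lambda_j}(x)-c\|$. If $j=m$, the output $x'$ satisfies $\|x'-x\|=\rho/\lambda_m$ and $F_{\lambda_m}(x')-c=F(x')-F(x)$. The claim follows from $\lambda_m\ge4L$.

Suppose the claim holds for $j+1$. Put $x'=S_{j+1}(x,c+\Delta_jx)$ and $\rho'=\|F_{\lambda_j}(x')-c\|$. The inner call starts with residual $\rho$, and
$$F_{\lambda_j}(x')-c=\big(F_{\lambda_{j+1}}(x')-c-\Delta_jx\big)-\Delta_j(x'-x).$$
By (4), $\Delta_j\|x'-x\|\le(\rho+\rho')/6$. Hence $\rho'\le\rho/4+(\rho+\rho')/6$, which gives $\rho'\le\rho/2$. Two updates yield the factor $1/4$. □

**Theorem 1.** *Under the ray condition, $F$ has a unique zero $x^*$, and Algorithm 1 satisfies*
$$\sigma(0)\|x^i-x^*\|\le\|F(x^i)\|\le4^{-i}\|F(x^0)\|.$$
*Each iteration uses at most $2e^{4.5\ell}$ evaluations and stores $O(1+\ell)$ vectors. In particular, this holds for every SOCAVE with $\sigma_{\min}(A+\lambda I)>1$ for all $\lambda\ge0$.*

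**Proof.** The inequalities follow from Proposition 1 and Lemma 4. Since $\sigma$ is $1$-Lipschitz,
$$\int_{\lambda_j}^{\lambda_{j+1}}\frac{d\lambda}{\sigma(\lambda)}\ge\int_0^{\Delta_j}\frac{dt}{\sigma(\lambda_j)+t}=\log\frac76 .$$
The first $m-1$ of these intervals lie in $[0,4L]$, so $m\le1+\ell/\log(7/6)$. An iteration makes $2^m\le2e^{4.5\ell}$ evaluations and keeps one vector $c$ per level. □

**Example 1.** Proposition 2(a) applies whenever $A-I$ is positive definite, symmetric or not. It also applies to every normal $A$ whose eigenvalues are at distance greater than $1$ from $(-\infty,0]$. For the eigenvalues $3$ and $-5\pm2\mathrm i$, neither $F$ nor $-F$ is monotone.

## 5. Lower Bounds

For $\zeta\in\mathbb C$, let
$$R(\zeta)=\begin{pmatrix}\operatorname{Re}\zeta&-\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&\operatorname{Re}\zeta\end{pmatrix}.$$
For a monic real polynomial $p$, let $C(p)$ be its companion matrix, with the coefficients in the last column. We freely reorder the summands of a direct sum.

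### 5.1. Hiding a Complex Eigenvalue

For an open set $T\subset\mathbb R$, let $\mathcal D^\circ(T,M)$ consist of the real matrices with simple eigenvalues, all in $T$, and with an eigenvector matrix of condition number less than $M$. For each order this set is open and invariant under orthogonal similarity. It contains the direct sum of any two of its members with disjoint spectra: normalize both eigenvector matrices so that their inverses have norm one.

**Definition 4.** A real square matrix $X$ is *$(T,M)$-admissible* if, for every finite $E\subset\mathbb R$, there is a square matrix $Y$ such that both $Y$ and $X\oplus Y$ belong to $\mathcal D^\circ(T\setminus E,M)^{lc}$.

Admissibility is preserved when $T$ or $M$ is enlarged.

**Lemma 5.** *Let $X_0$ and $X_1$ be $(T,M)$-admissible.*

*(a) $X_0\oplus X_1$ is $(T,M)$-admissible.*

*(b) If $X_0-X_1$ has rank one, then $(X_0+X_1)/2$ is $(T,M)$-admissible.*

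*(c) If $X_0=X\oplus X_1$, then $X$ is $(T,M)$-admissible.*

*(d) For real invertible $W$, the matrix $WX_0W^{-1}$ is $(T,M\operatorname{cond}W)$-admissible.*

*(e) For $a\in\mathbb R$ and $t>0$, the matrix $aI+tX_0$ is $(a+tT,M)$-admissible.*

**Proof.** Fix $E$ and choose $Y_0$ for $X_0$. Both $Y_0$ and $X_0\oplus Y_0$ lie in the hull of finitely many members of $\mathcal D^\circ(T\setminus E,M)$. Add all eigenvalues of these members to $E$, and choose $Y_1$ for $X_1$ and the enlarged set. With $Y=Y_0\oplus Y_1$, the four matrices
$$Y,\qquad X_0\oplus Y,\qquad X_1\oplus Y,\qquad X_0\oplus X_1\oplus Y$$
belong to $\mathcal D^\circ(T\setminus E,M)^{lc}$. This proves (a) and (b). For (c), use $X_1\oplus Y$ as the added block.

For (d), normalize $\|W^{-1}\|=1$ and conjugate by $W\oplus I$, which has the same condition number as $W$. Part (e) is immediate. □

**Lemma 6.** *Let $T$ be an open interval and $\zeta\notin\mathbb R$. For some $d$ there are monic polynomials $q$ of degree $d-2$ and $p_0,\dots,p_d$ of degree $d$, whose roots are all simple and lie in $T$, such that*
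$$p(z)=(z-\zeta)(z-\bar\zeta)q(z)$$
*is an interior point of the simplex with vertices $p_0,\dots,p_d$, in the affine space of monic real polynomials of degree $d$.*

**Proof.** Take $s<t$ in $T$, and put $u=z-s$ and $v=z-t$. Then
$$z-\zeta=\frac{(t-\zeta)u-(s-\zeta)v}{t-s}.$$
Since $(t-\zeta)/(s-\zeta)$ is not real, $(z-\zeta)(z-\bar\zeta)$ is a positive definite quadratic form in $(u,v)$. By Lemma 3, for large $d$,
$$(z-\zeta)(z-\bar\zeta)\Big(\frac{u+v}2\Big)^{d-2}=\sum_{j=0}^dc_ju^jv^{d-j},\qquad c_j>0 .$$
The polynomials $u^jv^{d-j}$ are monic in $z$ and linearly independent, and comparing leading coefficients gives $\sum c_j=1$. Thus the left side is interior to their simplex. This persists when we perturb the real roots slightly to make them simple. □

**Lemma 7.** *For every open interval $T$ and compact set $Z\subset\mathbb C\setminus\mathbb R$, there is an $M$ such that $R(\zeta)$ is $(T,M)$-admissible for all $\zeta\in Z$.*

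**Proof.** Fix $\zeta$ and apply Lemma 6. Let $Y$ be the diagonal matrix of the roots of $q$. Since $p$ has simple roots,
$$R(\zeta)\oplus Y=WC(p)W^{-1}\tag{6}$$
for a real $W$. This matrix lies in the lamination hull of the matrices $WC(p_j)W^{-1}$. These matrices and $Y$ belong to $\mathcal D^\circ(T,M)$ for some $M$.

The matrix $W$ and all eigenvectors can be chosen to vary continuously under small changes of $\zeta$ and of the roots of $q,p_0,\dots,p_d$. The same $M$ therefore works in a neighborhood of $\zeta$, and the roots can be moved off any finite set. Compactness of $Z$ completes the proof. □

Lemma 7 gives no useful bound as $\zeta$ approaches the real axis. The next result supplies a polynomial one.

**Proposition 3.** *There are absolute constants $C_0,\beta>0$ such that $R(-1+\mathrm i\tau)$ is $((0,\frac12),\,C_0\tau^{-\beta})$-admissible for all $0<\tau\le1$.*

**Proof.** The polynomials $p_\pm(z)=(z^2\pm z+2)(z^2\pm3z+4)$ satisfy
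$$\frac{p_+(z)+p_-(z)}2=z^4+9z^2+8=(z^2+1)(z^2+8).\tag{7}$$
Let
$$\Omega=\Big\{\mathrm i\sqrt8,\ \frac{\pm1+\mathrm i\sqrt7}2,\ \frac{\pm3+\mathrm i\sqrt7}2\Big\}.$$
Each $C(p_\pm)$ is similar over $\mathbb R$ to a direct sum of two blocks $R(\omega)$ with $\omega\in\Omega$. The difference $C(p_+)-C(p_-)$ has rank one. By (7), their midpoint is similar to $R(\mathrm i)\oplus R(\mathrm i\sqrt8)$. These three fixed similarities commute with $X\mapsto aI+tX$.

Let $a\in\mathbb R$, $t>0$ and $T=(0,\frac12)$. Suppose that $R(a+t\omega)$ is $(T,M)$-admissible for every $\omega\in\Omega$. By Lemma 5(a), (b) and (d), the matrix $R(a+\mathrm it)\oplus R(a+\mathrm it\sqrt8)$ is $(T,C_1M)$-admissible, with an absolute constant $C_1\ge2$. By Lemma 5(c), so is $R(a+\mathrm it)$.

Now start from $-1+\mathrm i\tau$, and repeatedly replace each point $a+\mathrm it$ with $t<1$ by the five points $a+t\omega$. Every $\omega\in\Omega$ has $1.3<\operatorname{Im}\omega<3$ and $|\operatorname{Re}\omega|\le3/2$. Hence each branch has at most $1+\log(1/\tau)/\log1.3$ steps. Along a branch the real part moves by at most
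$$\tfrac32\sum_{j\ge0}1.3^{-j}=6.5 .$$
All terminal points thus lie in the fixed rectangle $Z=[-8,6]+\mathrm i[1,3]$, to which Lemma 7 applies. Returning to the starting point costs a factor $C_1$ per step. The claim follows with $\beta=\log C_1/\log1.3$. □

### 5.2. From Linear Systems to Nonlinear Equations

For a bounded infinite set $\Gamma\subset\mathbb C$, put
$$\vartheta_d(\Gamma)=\inf\Big\{\sup_\Gamma|p| : p\text{ a real polynomial},\ \deg p\le d,\ p(0)=1\Big\}.$$

**Lemma 8.** *Let $\zeta\notin\mathbb R$ make the angle $\gamma\in(0,\pi)$ with the negative real axis, let $\kappa|\zeta|>1$, and let $\Gamma=\{1+t\zeta:0<t\le\kappa\}$. Then*
$$\vartheta_d(\Gamma)\ge\exp\big(-3d\,(\kappa|\zeta|)^{-\pi/(2\gamma)}\big).$$

**Proof.** Let $p$ be as in the definition, with $\mu=\sup_\Gamma|p|$. In the variable $w=(1-z)/(\kappa|\zeta|)$, we have $|p|\le\mu$ on both straight sides of the sector $\{|w|<1,\ |\arg w|<\gamma\}$. Bernstein's ellipse inequality, applied to one side, gives $|p|\le\mu(3+\sqrt8)^d$ for $|w|\le1$.

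The map $w\mapsto w^{\pi/(2\gamma)}$ sends the sector to a half-disc. The harmonic measure of the circular arc at a real point $w$ is therefore $\frac4\pi\arctan w^{\pi/(2\gamma)}$. At $z=0$, subharmonicity of $\log|p|$ gives
$$0\le\log\mu+\frac4\pi\,d\log(3+\sqrt8)\,(\kappa|\zeta|)^{-\pi/(2\gamma)} .$$
Finally, $\frac4\pi\log(3+\sqrt8)<3$. □

The next lemma is a version of the known reduction of adaptive methods to block Krylov methods [9,10,21]. We include a proof because we need real matrices and an arbitrary additional block.

**Lemma 9.** *Let $\varepsilon<\vartheta_{k+1}(\Gamma)$. There are a direct sum $X$ of blocks $R(\zeta)$, $\zeta\in\Gamma$, and a unit vector $b_0$ with the following property. Let $Y$ be any square matrix, possibly empty, and put $B=X\oplus Y$ and $b=(b_0,0)$. For a Haar-distributed orthogonal matrix $U$, put*
$$G_U(x)=U(BU^{\top}x-b).$$
*Then every method with $k$ evaluations of $G_U$ achieves $\|G_U(\hat x)\|\le\varepsilon$ with probability at most $1/4$.*

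**Proof.** Choose $\varepsilon<\varepsilon'<\vartheta_{k+1}(\Gamma)$. The supremum on $\Gamma$ is a norm on the polynomials of degree at most $k+1$. By compactness of its unit sphere, there are finitely many $\zeta_j\in\Gamma$ such that $\max_j|p(\zeta_j)|\ge\varepsilon'$ for all such real $p$ with $p(0)=1$. The minimax theorem gives weights $\omega_j\ge0$, with sum one, such that $\sum\omega_j|p(\zeta_j)|^2\ge\varepsilon'^2$ for all these $p$. Put $X_0=\bigoplus R(\zeta_j)$, of order $n_0$, and let $v$ have the blocks $(\sqrt{\omega_j},0)$. Then
$$\|p(X_0)v\|\ge\varepsilon'\qquad(\deg p\le k+1,\ p(0)=1).\tag{8}$$
Let $X$ be the sum of $n_1$ copies of $X_0$, viewed as left multiplication on $n_0\times n_1$ matrices with the Frobenius norm. Put $b_0=ve_1^\top$.

Write $x_{k+1}=\hat x$ and $w_j=U^\top x_j$. Define $V_0=\mathbb Rb$ and $V_j=V_{j-1}+\operatorname{span}(w_j,Bw_j)$. We sample $U$ progressively, revealing its restriction to $V_j$ at stage $j$. This determines the first $j$ answers. Conditionally on what has been revealed, $U$ is a uniformly distributed isometry from $V_j^\perp$ onto $(UV_j)^\perp$.

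It follows that the component of $w_{j+1}$ in $V_j^\perp$ is zero or has a uniformly distributed direction. We can generate this direction by projecting a new independent standard Gaussian vector $g_{j+1}$ onto $V_j^\perp$. Then $w_{j+1}\in V_j+\mathbb Rg_{j+1}$, and induction gives
$$b-Bw_{k+1}=p(B)b+\sum_{j=1}^{k+1}q_j(B)g_j\tag{9}$$
for real polynomials with $\deg p\le k+1$ and $p(0)=1$.

Let $\mathcal R\subset\mathbb R^{n_1}$ be spanned by the rows of the $X$-components of $g_1,\dots,g_{k+1}$. Take the $X$-component of (9) and multiply it on the right by the orthogonal projection $P$ onto $\mathcal R^\perp$. The Gaussian terms vanish, so (8) gives
$$\|G_U(\hat x)\|\ge\varepsilon'\|Pe_1\|.$$
The law of $\mathcal R$ is rotation invariant, so $\mathbb E(1-\|Pe_1\|^2)\le n_0(k+1)/n_1$. For large $n_1$, chosen independently of $Y$, Markov's inequality proves the claim. □

A method with exact values might detect a small oscillation added to $G_U$ and exploit it. The next proof prevents this by masking the oscillation with a smooth random perturbation.

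**Proposition 4.** *Let $T_+\subset\Sigma\cap(0,\infty)$ and $T_-\subset\Sigma\cap(-\infty,0)$ be open in $\mathbb R$; one may be empty. Suppose that each $R(\zeta)$, $\zeta\in\Gamma$, is $(T_+,M)$-admissible or $(T_-,M)$-admissible. If $\varepsilon<\vartheta_{k+1}(\Gamma)$, then $N(\Sigma,M,\varepsilon)>k$.*

**Proof.** *The instances.* Choose $\varepsilon<\varepsilon_1<\vartheta_{k+1}(\Gamma)$, and take $X$ from Lemma 9 for $\varepsilon_1$. Split its blocks into two groups according to the hypothesis. By Lemma 5(a), there is a $Y$ such that
$$B=X\oplus Y=B_+\oplus B_-,\qquad B_\pm\in\mathcal S_\pm^{lc},$$
with finite sets $\mathcal S_\pm\subset\mathcal D^\circ(T_\pm,M)$. An empty group is omitted. Choose $\delta>0$ so small that the closed $2\delta$-neighborhood of $\mathcal S_+\oplus\mathcal S_-$ lies in $\mathcal D^\circ(T_+\cup T_-,M)$, the $\delta$-neighborhood of $\mathcal S_\pm$ lies in $\mathcal D^\circ(T_\pm,M)$, and
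$$\delta<\operatorname{dist}(0,\Sigma)/M,\qquad\varepsilon(1+2\delta)+2\delta\le\varepsilon_1.\tag{10}$$

Apply Lemma 2 to $B_\pm$ and the $\delta$-neighborhood of $\mathcal S_\pm$, and take the product of the two rescaled maps. This gives maps $h_\nu\to0$ uniformly, with $B+h_\nu'$ almost everywhere within $\delta$ of $\mathcal S_+\oplus\mathcal S_-$. Apply Propositions 1 and 2(b) to the first factor of $B+h_\nu$ and to the negative of the second. They show that $B+h_\nu$ is a bijection whose inverse has Lipschitz constant at most $M/\operatorname{dist}(0,\Sigma)$.

Independently of $U$, define a Gaussian field $\eta$ with coordinates
$$\eta_j(x)=s\,e^{-\|x\|^2}\sum_{\mathbf a}g_{j,\mathbf a}\frac{x^{\mathbf a}}{\mathbf a!},$$
where $\mathbf a$ runs over multi-indices and the $g_{j,\mathbf a}$ are independent standard Gaussians. Almost surely $g_{j,\mathbf a}=O(2^{|\mathbf a|})$, so $\eta$ is smooth and both $\eta$ and $\eta'$ are bounded. Fix $s>0$ so small that the event
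$$\mathcal E=\{\sup\|\eta\|\le\delta,\ \sup\|\eta'\|\le\delta\}$$
has probability at least $0.9$. By polynomial interpolation, the values of $\eta$ at distinct points $x_1,\dots,x_k$ have a nondegenerate Gaussian density $\varphi_{x_1,\dots,x_k}$.

Put
$$F^\nu(x)=G_U(x)+\eta(x)+Uh_\nu(U^\top x),\qquad F^0=G_U+\eta .$$
On $\mathcal E$ we have $F^\nu\in\mathcal F(\Sigma,M)$ for every $\nu>0$. Here bijectivity follows from the first inequality in (10).

*The comparison.* Suppose a method with $k$ evaluations succeeds with probability at least $1/2$ on every member of the class. We may assume that its queries are distinct. Run it on $F^\nu$, with $\nu$ so small that $\sup\|h_\nu\|\le\delta$. By (10),
$$\Pr\{\|G_U(\hat x)\|\le\varepsilon_1\}\ge0.45.\tag{11}$$

Fix $U$ and the seed. Each $x_j$ is then a function of the earlier answers, and this function does not depend on $\nu$. Multiplying the successive conditional Gaussian densities shows that the answers $(y_1,\dots,y_k)$ have density
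$$\varphi_{x_1,\dots,x_k}\Big(\big(y_j-G_U(x_j)-Uh_\nu(U^\top x_j)\big)_{j\le k}\Big).$$
As $\nu\to0$, this converges pointwise to the corresponding density for $F^0$. Scheffé's lemma gives convergence in total variation. The event in (11) depends only on $U$, the seed and the answers. By dominated convergence, (11) therefore also holds when the method is run on $F^0$.

A method with access to $G_U$ can simulate this run by sampling $\eta$ itself. This contradicts Lemma 9. □

### 5.3. The Main Theorems

**Theorem 2.** *Suppose that $\Sigma\cap\mathbb R$ is a possibly empty union of nondegenerate intervals.*

*(a) If $\Sigma$ misses $(-\infty,0)$ or $(0,\infty)$, then for every $M$ there is a constant $K$ such that $N(\Sigma,M,\varepsilon)\le K\lceil\log_4(1/\varepsilon)\rceil$ for all $\varepsilon$.*

*(b) Otherwise there is an $M$ such that $N(\Sigma,M,\varepsilon)=\infty$ for all $\varepsilon<1$.*

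**Proof.** For (a), apply Proposition 2(b) and Theorem 1 to $F$ or $-F$.

For (b), choose $a_-<0<a_+$ and $s>0$ such that $T_\pm=a_\pm+(-s,s)\subset\Sigma$. By Lemma 7, both matrices $R(\mathrm i-a_\pm)$ are $((-s,s),M)$-admissible for some $M$. Put
$$\Gamma=\{a_\pm+t(\mathrm i-a_\pm):0<t\le1\}.$$
Lemma 5(e) verifies the hypothesis of Proposition 4. The closure of $\Gamma$, together with its complex conjugate, bounds a quadrilateral that contains $0$. The maximum principle gives $\vartheta_d(\Gamma)\ge1$ for all $d$. Hence $N>k$ for every $k$. □

**Theorem 3.** *There are absolute constants $\alpha>0$ and $M_0$ such that, for all $M\ge M_0$, $\kappa\ge2$ and $\varepsilon\le1/2$,*
$$\kappa^{M^\alpha}\log\frac1\varepsilon\ \le\ N([1,\kappa],M,\varepsilon)\ \le\ 2\kappa^{23M}\Big\lceil\log_4\frac1\varepsilon\Big\rceil .$$
*The upper bound holds for every $M\ge1$ and is achieved by Algorithm 1.*

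**Proof.** The upper bound follows from Theorem 1 and Proposition 2(c).

For the lower bound, let $M\ge C_0$, and put $\tau=(C_0/M)^{1/\beta}$, $\zeta=-1+\mathrm i\tau$ and $\Gamma=\{1+t\zeta:0<t\le\kappa\}$. For these $t$ we have $1+t(0,\frac12)\subset(1,\kappa)$. By Proposition 3 and Lemma 5(e), every $R(z)$ with $z\in\Gamma$ is $((1,\kappa),M)$-admissible. Proposition 4 gives $\varepsilon\ge\vartheta_{N+1}(\Gamma)$. Since $|\zeta|\ge1$ and $\gamma=\arctan\tau\le\tau$, Lemma 8 yields
$$N+1\ge\tfrac13\,\kappa^{\frac\pi2(M/C_0)^{1/\beta}}\log\frac1\varepsilon .$$
Take $\alpha=1/(2\beta)$. As $\kappa\ge2$ and $\varepsilon\le1/2$, a sufficiently large absolute $M_0$ absorbs the constants. □

For comparison, Chebyshev iteration solves every affine equation in the same class with $\lceil\frac12\sqrt\kappa\log(2M/\varepsilon)\rceil$ evaluations.

### 5.4. Smooth Maps

Let $N^{\rm sm}$ be defined like $N$, but for deterministic methods and for the $C^\infty$ members of $\mathcal F(\Sigma,M)$.

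**Theorem 4.** *(a) Theorem 2 holds with $N^{\rm sm}$ in place of $N$.*

*(b) For every $M>1$ there is an $a>1/2$, and for every $a>0$ there is an $M$, such that for all $\kappa>4$ and all $\varepsilon$,*
$$N^{\rm sm}([1,\kappa],M,\varepsilon)\ge\tfrac13(\kappa/4)^{a}\log(1/\varepsilon)-1 .$$

**Proof.** A *$(T,M)$-loop for $\zeta$* consists of a matrix $Y$, a vector $\xi$, and a smooth $1$-periodic vector function $u$, of mean zero and constant near the integers, such that
$$(R(\zeta)\oplus Y)+u(s)\xi^\top\in\mathcal D(\overline T,M)\quad\text{for all }s .$$
Here the notation of Definition 1 is used even if $0\in\overline T$. Loops transform under shifts and scalings as in Lemma 5(e).

*Construction of loops.* Consider a closed piecewise smooth path through finitely many marked points, and a point $p$ in the interior of their convex hull. Traverse the path smoothly in total time $\theta$, with all derivatives vanishing at corners and marked points, and let $\bar p$ be the mean of this traversal. For small $\theta$, the point $(p-\theta\bar p)/(1-\theta)$ is a convex combination of the marked points with positive weights. Resting at them for the corresponding times gives a smooth periodic function with mean $p$.

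Apply this to the polynomials of Lemma 6, joining them by moving their ordered roots linearly. By (6) and compactness of the path, every $\zeta\notin\mathbb R$ has a $(T,M)$-loop for every bounded open interval $T$ and some $M$.

For $M$ close to $1$, consider instead
$$R(1+\mathrm i\phi)+ue_1^\top=\begin{pmatrix}1+u_1&-\phi\\ \phi+u_2&1\end{pmatrix}.$$
Let $u$ travel back and forth along the polygonal path with successive vertices $(-\frac12,2\phi)$, $(-\frac12,-2\phi)$, $(\frac12,-2\phi)$, $(\frac12,2\phi)$. The origin is interior to their convex hull. On the middle side the matrix is symmetric. On the other two sides it is within $O(\phi)$ of $\operatorname{diag}(1\pm\frac12,1)$, whose eigenvalues are simple. Thus, for each $M>1$ and small $\phi>0$, the point $(1+\mathrm i\phi)/4$ has a $((0,\frac12),M)$-loop.

*The lower bound.* Suppose that each $\zeta\in\Gamma$ has a $(T,M)$-loop with $T\subset\Sigma$, and that $\varepsilon<\vartheta_{k+1}(\Gamma)$. In Lemma 9, let $Y$ be the sum of the matrices $Y_l$ from the loops of the blocks of $X$. Then $B=\bigoplus_l(R(\zeta_l)\oplus Y_l)$. Given a deterministic method with $k$ evaluations, fix a $U$ for which it fails on $G_U$. Let $\mathcal P$ consist of $0$, its queries and its output.

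For each $l$, partition $\mathbb R$ into intervals $[s_j,s_{j+1}]$, locally finitely, so that every number $\xi_l^\top(U^\top x)_l$ with $x\in\mathcal P$ is an endpoint. Define
$$H_l(s)=\int_{s_j}^{s}u_l\Big(\frac{t-s_j}{s_{j+1}-s_j}\Big)\,dt\qquad(s_j\le s\le s_{j+1}).$$
This function is smooth and vanishes at all endpoints. The map
$$F(x)=G_U(x)+U\Big(H_l\big(\xi_l^\top(U^\top x)_l\big)\Big)_l$$
is smooth, and all its Jacobians lie in $\mathcal D(\Sigma,M)$. Their inverses are uniformly bounded, so $F$ is a diffeomorphism by Hadamard's theorem. Since $F=G_U$ on $\mathcal P$, the method fails on $F$. Hence $N^{\rm sm}>k$.

For (a), use the set $\Gamma$ from the proof of Theorem 2; the upper bound there is already deterministic. For (b), use Lemma 8. The choice $\zeta=(1+\mathrm i\phi)/4$ gives
$$a=\frac{\pi}{2(\pi-\arctan\phi)}>\frac12 ,$$
and the choice $\zeta=-1+\mathrm i\tau$, with small $\tau$ and $T=(0,\frac12)$, gives any prescribed $a$. □

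For $M=1$ and $\Sigma=[1,\kappa]$, the Jacobians are symmetric. Then $F$ is the gradient of a strongly convex function, and Nesterov's method [22] uses $O(\sqrt\kappa\log(\kappa/\varepsilon))$ evaluations. For deterministic methods, the exponent $1/2$ is therefore attainable exactly when $M=1$.

### 5.5. Equations with One Second-Order Cone

**Theorem 5.** *Let $\ell_0\ge4$. Consider the SOCAVEs over one cone, in all dimensions, that satisfy Proposition 2(a) with $\ell\le\ell_0$. A method that succeeds on each of them with $\varepsilon=1/4$ and probability at least $1/2$ needs at least $2^{\ell_0/4}/5-1$ evaluations in some dimension.*

**Proof.** Choose $\gamma\in(0,\pi/2]$ with $\sin\gamma=4/\ell_0$. Put $s=6/\sin\gamma$ and $\Gamma=\{1-te^{-\mathrm i\gamma}:0<t\le2\}$. Suppose that $k$ evaluations suffice and that $\vartheta_{k+1}(\Gamma)>1/2$. Apply Lemma 9 with tolerance $1/2$ and empty $Y$, and take $A=sUXU^\top$ and $b=Ub_0$ in (2).

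The matrix $A$ is normal, $\|A\|+1\le4s$, and
$$\sigma_{\min}(A+\lambda I)\ge(s+\lambda)\sin\gamma\ge6 .$$
Hence $\sigma(\lambda)\ge\frac56(s+\lambda)\sin\gamma$, and $\ell\le6\log17/(5\sin\gamma)\le\ell_0$. Neither $L$ nor $\sigma$ depends on $U$, so both may be given to the method.

Since $F(x)=G_U(sx)-|x|$, one value of $G_U$ supplies one value of $F$. Put $\rho=\|G_U(s\hat x)\|=\|A\hat x-b\|$. Success implies
$$\rho\le\tfrac14+\|\hat x\|\le\tfrac14+\tfrac16(\rho+1),$$
so $\rho\le1/2$. This contradicts Lemma 9.

Thus $\vartheta_{k+1}(\Gamma)\le1/2$. Lemma 8 and $\gamma\le\frac\pi2\sin\gamma$ give
$$k+1\ge\frac{\log2}3\,2^{\pi/(2\gamma)}\ge\frac{2^{\ell_0/4}}5.\qquad\square$$

## 6. Conclusions

For linear systems with well-conditioned eigenvectors, any path from $0$ to infinity that avoids the spectral set gives a dimension-free method. For nonlinear equations, in the sense of Theorem 2, that path must be a real ray. Even for positive spectra, the dependence on the eigenvector condition number changes from logarithmic to exponential in a power of it. On the positive side, the ray condition replaces monotonicity for SOCAVEs, and the logarithm of the cost of Algorithm 1 is optimal up to a constant factor when $\ell$ is large.

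These are worst-case results in large dimension, with no bound on second derivatives. The hard maps in Theorems 2–4 are general equations (1); only Theorem 5 concerns the form (2). Algorithm 1 is not intended to compete with monotone methods on monotone problems.

Three questions remain open. (i) What is the correct power of $M$ in Theorem 3, between $\alpha$ and $1$? (ii) Does its quantitative lower bound hold for $C^\infty$ maps? (iii) How small can $M$ be in Theorem 2(b)?

## References

1. Gao, L.; Liu, Z.; Zou, J.; Wang, Z. A modified spectral conjugate gradient method for absolute value equations associated with second-order cones. *Symmetry* **2024**, *16*, 654.
2. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Springer: Boston, 1999; pp. 355–369.
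3. Hamiss, K.; Alshahrani, M.; Syed, M.N. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570, **2026**.
4. Wang, H.; Xia, Y. A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. arXiv:2608.24346, **2026**.
5. Lee, S.; Kim, D. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *Adv. Neural Inf. Process. Syst.* **2021**, *34*.
6. Miao, X.H.; Hsu, W.M.; Nguyen, C.T.; Chen, J.S. The solvabilities of three optimization problems associated with second-order cone. *J. Nonlinear Convex Anal.* **2021**, *22*, 937–967.
7. Driscoll, T.A.; Toh, K.C.; Trefethen, L.N. From potential theory to matrix iterations in six steps. *SIAM Rev.* **1998**, *40*, 547–578.
8. Nemirovsky, A.S. On optimality of Krylov's information when solving linear operator equations. *J. Complexity* **1991**, *7*, 121–130.
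9. Dereziński, M.; Epperly, E.N.; Meyer, R.A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, **2026**.
10. Chen, C.; Epperly, E.N.W.; Mahoney, M.W.; Meyer, R.A.; Urschel, J. A new angle on matrix-vector complexity. arXiv:2611.31955, **2026**.
11. Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. Accelerating smooth games by manipulating spectral shapes. *Proc. AISTATS* **2020**; arXiv:2001.00602.
12. Lee, J.; Ryu, E.K.; Yun, C. Nesterov acceleration with operator decomposition. arXiv:2604.11105, **2026**.
13. Bernat, J.; Llibre, J. Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3. *Dynam. Contin. Discrete Impuls. Systems* **1996**, *2*, 337–379.
14. Huang, B.H.; Ma, C.F. Convergent conditions of the generalized Newton method for absolute value equation over second order cones. *Appl. Math. Lett.* **2019**, *92*, 151–157.
15. Kovalev, L.V.; Onninen, J. On invertibility of Sobolev mappings. *J. Reine Angew. Math.* **2011**, *656*, 1–16.
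16. Gromov, M. *Partial Differential Relations*; Springer: Berlin, 1986.
17. Müller, S.; Šverák, V. Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.* **2003**, *157*, 715–742.
18. Pólya, G. Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich* **1928**, *73*, 141–145.
19. Gaponenko, Yu.L. The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator. *USSR Comput. Math. Math. Phys.* **1986**, *26*.
20. Trefethen, L.N. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* **2020**, *60*, 901–915.
21. Chewi, S.; de Dios Pont, J.; Li, J.; Lu, C.; Narayanan, S. Query lower bounds for log-concave sampling. *J. ACM* **2024**, *71*.
22. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, 2004.
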